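# Fused Gromov-Wasserstein distance between time series: hardness and optimal approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Between two regularly sampled time series of the same length, the Wasserstein distance of the values is found by sorting and the Gromov-Wasserstein distance of the time axes is zero. We show that fusing these two trivial problems creates a hard one: the Fused Gromov-Wasserstein distance is NP-hard to compute for every trade-off $0<\alpha<1$. For series over eight fixed values the complexity depends on $\alpha$. The problem is NP-hard arbitrarily close to the Wasserstein end and polynomial near the Gromov-Wasserstein end. We also determine the cost of approximation. An additive error $\varepsilon$ is reached by solving $\exp(O(\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)))$ linear transport problems, and under the Exponential Time Hypothesis this is optimal up to the power of the logarithm.

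*Keywords:* Optimal transport. Fused Gromov-Wasserstein distance. Time series. Computational complexity.

## 1. Introduction

A time series carries two kinds of information, its values and the instants at which they occur. The Fused Gromov-Wasserstein ($FGW$) distance of Vayer, Chapel, Flamary, Tavenard and Courty [22] compares both through one coupling. It mixes a Wasserstein cost on the values, with weight $1-\alpha$, and a Gromov-Wasserstein ($GW$) cost [14] on the time axes, with weight $\alpha$. In their experiment on time series, only intermediate values of $\alpha$ give a useful alignment. These are also the only values for which there is anything to compute, since sorting solves the case $\alpha=0$ and the identity solves the case $\alpha=1$. For intermediate values, [22] uses a local method, and later work has made the gradient steps faster [6]. We ask whether the global optimum can be found efficiently, or whether fusion itself creates hardness.

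The known hardness results do not apply here. Breitung, Gervens and Pörzgen [4] proved that $GW$ is NP-hard between graphs, and Soh [19] gave another proof for finite metric spaces; see also [11]. Taking constant features transfers these results to $FGW$. However, they encode the hard instance in the structures, and for time series both structures are one fixed path. The failure of monotone matchings on the line [1] also relies on choosing the positions of the points. As a quadratic assignment problem, ours has *both* matrices equal to $(|i-k|)_{i,k}$, and the whole input is a linear term of rank one. By comparison, the minimum linear arrangement problem [7] fixes only one of the matrices.

On the algorithmic side, the quadratic $GW$ objective is concave for metrics of negative type [13, 18, 21]. It can then be written as a minimum of linear transport problems over an auxiliary variable. This variable is a matrix for squared Euclidean costs [17, 23], and it is infinite-dimensional in general [9], as it is for time series. We use this idea for our upper bound.

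This paper shows that $FGW$ between time series is NP-hard for every $\alpha\in(0,1)$, that its complexity over a fixed alphabet changes with $\alpha$, and that the time needed for accuracy $\varepsilon$ is $\exp(\varepsilon^{-1/2+o(1)})$. Section 2 rewrites the structure cost as the squared norm of a height function. Section 3 states the results, Section 4 presents the configurations responsible for hardness, and Section 5 contains the proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$. Norms and inner products of functions are those of $L^2$ for the Lebesgue measure on the plane. A bijection $\tau$ between finite sets of integers is identified with the points $(x,\tau(x))$; we call $x$ a *column* and $\tau(x)$ a *row*. A *cell* is a square $[s,s+1)\times[t,t+1)$ with $s,t$ integers, and is denoted by $(s,t)$. The size of a maximum cut of a graph $\Gamma$ is $\mathrm{mc}(\Gamma)$. The Exponential Time Hypothesis (ETH) asserts that for some $\delta>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\delta m})$.

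**Assumption.** We use the usual quadratic cost, which is the case $p=1$, $q=2$ of [22]. All inputs, including $\alpha$, are rational.

## 2. Time series as structured objects and height functions

### 2.1 Fused Gromov-Wasserstein distance between time series

A time series $a\in\mathbb R^n$ is seen as the structured object $\frac1n\sum_i\delta_{(i/n,\,a_i)}$, with structure space in $[0,1]$ and feature space $\mathbb R$.

**Definition 2.1** ($FGW$ between time series). For $a,b\in\mathbb R^n$ and $\alpha\in[0,1]$, let $d_\alpha(a,b)$ be the minimum of $E_\alpha=(1-\alpha)H+\alpha J$ over the couplings $\pi$ of two uniform measures on $[n]$, where
$$H(\pi)=\sum_{i,j}(a_i-b_j)^2\pi_{ij},\qquad J(\pi)=\frac1{n^2}\sum_{i,j,k,l}\big(|i-k|-|j-l|\big)^2\pi_{ij}\pi_{kl}.$$

For a permutation $\sigma$, we write $E_\alpha(\sigma)$, $H(\sigma)$ and $J(\sigma)$ for the costs of the coupling it induces.

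### 2.2 Height functions

**Definition 2.2** (Height function). Let $\xi_s(x)=1$ if $x\le s$ and $\xi_s(x)=-1$ otherwise. For a finite measure $\gamma$ on $[0,\lambda]^2$ and $(s,t)\in[0,\lambda]^2$, set
$$h_\gamma(s,t)=\int\xi_s(x)\xi_t(y)\,d\gamma,\qquad G(\gamma)=\iint|x-x'|\,|y-y'|\,d\gamma\,d\gamma .$$
For a bijection $\tau$ between subsets of $[\lambda]$, we define $h_\tau$ and $G(\tau)$ from the counting measure on its points.

Thus $h_\tau(s,t)$ counts $+1$ for each point south-west or north-east of $(s,t)$, and $-1$ for the others. It is constant on cells.

Since $\int_0^\lambda\xi_s(x)\xi_s(x')\,ds=\lambda-2|x-x'|$, we have
$$\|h_\gamma\|^2=4G(\gamma)+c, \tag{1}$$
where $c$ depends only on $\lambda$ and the marginals. Identities of this kind are standard for distance covariance [12]. Expanding the square in $J$ gives, for couplings of any two fixed probability measures on $[0,1]$,
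$$J(\pi)=c'-\tfrac12\|h_\pi\|^2. \tag{2}$$
So $E_\alpha$ is concave, and $d_\alpha(a,b)$ is attained at a permutation. In particular, the decision problems below belong to NP.

For a permutation $\sigma$ of $[n]$, take $\lambda=n$. Then (1) and $J(\mathrm{id})=0$ give
$$J(\sigma)=\frac{2\big(G(\mathrm{id})-G(\sigma)\big)}{n^4}=\frac{\|h_{\mathrm{id}}\|^2-\|h_\sigma\|^2}{2n^4}. \tag{3}$$
We have $|h_\sigma|\le n$, and on the cell $(s,t)$,
$$h_\sigma=4\,\#\{i\le s:\sigma(i)\le t\}-2s-2t+n\ \le\ h_{\mathrm{id}}=n-2|s-t|. \tag{4}$$

For $i<k$ and $j<l$, to *uncross* the points $(i,l),(k,j)$ is to replace them by $(i,j),(k,l)$. This changes the height function by
$$h\longmapsto h+4\cdot\mathbf 1_{[i,k)\times[j,l)}. \tag{5}$$
If $h>0$ on this rectangle, uncrossing strictly lowers $J$. Likewise, crossing an increasing pair strictly lowers $J$ if $h<0$ on its rectangle.

## 3. Computational properties of $FGW$ between time series

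The theorems of this section are proved in Section 5.

### 3.1 Hardness between the Wasserstein and Gromov-Wasserstein ends

**Theorem 3.1** (Hardness of fusion). *Fix $\alpha\in(0,1)$. Given $a,b\in[0,1]^n$ and a threshold $\theta$, it is NP-complete to decide whether $d_\alpha(a,b)\le\theta$.*

The distance $d_\alpha$ interpolates continuously between its two ends [22], but it is tractable only at those ends, unless P = NP.

### 3.2 Finite alphabets

The series in Theorem 3.1 take many different values. For quantized signals, the answer depends on $\alpha$.

**Theorem 3.2** (A change of complexity in $\alpha$).

1. *For every fixed $\alpha\in(0,1/100]$, the problem of Theorem 3.1 is NP-complete for series with values in $\{0,\frac17,\frac27,\dots,1\}$.*
2. *There is an absolute constant $\alpha_1<1$ with the following property. If $\alpha\ge\alpha_1$, $a,b\in[0,1]^n$ and $a$ takes at most $k$ values, then an optimal coupling can be computed with $O((n+1)^{k+1})$ arithmetic operations.*

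One might expect the difficulty to grow with the weight of the non-convex term. Over eight letters the opposite happens. A large $\alpha$ keeps the coupling near a diagonal, where the height function has a constant sign. A small $\alpha$ lets the features move mass to places where that sign is undecided.

### 3.3 Approximation

**Theorem 3.3** (Approximation scheme). *Let $\alpha\in[0,1]$ and $\varepsilon\in(0,1/2)$. A coupling whose cost is within $\varepsilon$ of the optimum can be found by solving*
$$\exp\Big(O\big(\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon)\big)\Big)$$
*linear transport problems, each built in time polynomial in $1/\varepsilon$ and the input size. The implied constant is absolute. The same holds for series of different lengths, with arbitrary timestamps in $[0,1]$, arbitrary weights and an arbitrary feature cost.*

**Theorem 3.4** (Optimality of the exponent). *Assume ETH. There is a constant $c$ such that, for each fixed $\alpha\in(0,1)$, no algorithm approximates $d_\alpha(a,b)$ within $\varepsilon$, for all $a,b\in\mathbb Q^n$ and $\varepsilon\in(0,1/2)$, in time*
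$$\exp\big(\varepsilon^{-1/2}/\log^{c}(1/\varepsilon)\big)\cdot\mathrm{poly}(\text{input size}).$$
*This remains true under the promise $d_\alpha(a,b)\le1$, and hence also for relative error $\varepsilon$.*

The proofs also locate the cost of exact computation. It can be done with $O(n2^n)$ arithmetic operations, and under ETH it requires time $\exp(n/\log^{O(1)}n)$.

## 4. Examples and elementary configurations

**A toy example.** Take $a=(0,1,0)$ and $b=(1,0,1)$. The permutations $123$ and $321$ have $H=1$ and $J=0$. The other four have $H=1/3$ and $J=4/81$. For $\alpha<27/29$, the peak of $a$ must therefore move, either backward or forward in time. Inside a longer series, such a choice changes the height function on two rectangles. By (3), different choices interact through the areas of their overlaps.

**Definition 4.1** (Boxes, bow ties and layouts). A *box* has integer columns $x_1<x_2$, integer rows $y_1<y_2$, and the function
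$$\psi=\mathbf 1_{[x_1,x_2)\times[y_1,y_2)}.$$
A *bow tie* has integer columns $x_1<x_2<x_3$, integer rows $y_1<y_2<y_3$, and the function
$$\psi=\mathbf 1_{[x_2,x_3)\times[y_2,y_3)}-\mathbf 1_{[x_1,x_2)\times[y_1,y_2)}.$$
A *layout* $\mathcal L$ is a finite list of such *pieces* $g$, with repetitions allowed. Its value is the integer
$$\mathrm{val}(\mathcal L)=\max_{z_g=\pm1}\|\Psi_z\|^2,\qquad \Psi_z=\sum_g z_g\psi_g .$$
A layout has *size* $L$ if its columns and rows lie in $[L]$. It is *generic* if no two pieces share a column or a row. It is *striped* if its pieces are divided into *vertical* boxes, whose columns span pairwise disjoint closed intervals, and *horizontal* pieces, whose rows span pairwise disjoint closed intervals.

**From signs to matchings.** In a generic layout, a sign vector $z$ defines a bijection $\tau_z$ from the columns to the rows. A box is matched by the pattern $12$ if $z_g=1$ and by $21$ otherwise. A bow tie is matched by $213$ if $z_g=1$ and by $132$ otherwise. Here $213$ means $x_1\mapsto y_2$, $x_2\mapsto y_1$, $x_3\mapsto y_3$.

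By (5), changing $z_g$ from $-1$ to $1$ adds $4\psi_g$ to the height function. Hence $h_{\tau_z}=\bar h+2\Psi_z$, where $\bar h$ is the average of $h_{\tau_z}$ over $z$, and
$$\|h_{\tau_z}\|^2=\|\bar h\|^2+4\sum_g\langle\bar h,\psi_g\rangle z_g+4\|\Psi_z\|^2. \tag{6}$$
The same holds when further points, independent of $z$, are added to $\tau_z$. Our reductions force the optimal matching to be some $\tau_z$ and cancel the linear term of (6).

## 5. Proofs of the computational properties

We first show that a layout can be made generic at little cost.

**Lemma 5.1.** *Let $\mathcal L$ have size $L$, and suppose that each column and each row belongs to at most $m$ pieces. Put $w=\sum_g|\psi_g|$. For every integer $S>m$ one can construct a generic layout $\mathcal L'$ of size $S(L+1)$ with*
$$|\mathrm{val}(\mathcal L')-S^2\,\mathrm{val}(\mathcal L)|\le32\,mS\,\|w\|^2 .$$
*If $\mathcal L$ is striped, so is $\mathcal L'$.*

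*Proof.* Replace each coordinate $x$ of each piece by $Sx+r$ with $0\le r<m$, using different $r$ for pieces that share this coordinate. The result is generic, and disjoint closed intervals stay disjoint.

Fix $z$. The cell $(s,t)$ dilates to a square of side $S$. On this square, $\Psi'_z$ equals $\Psi_z(s,t)$ outside a margin of area at most $2mS$. On the margin, both are bounded in absolute value by the sum $\omega(s,t)$ of $w$ over the four cells $\{s-1,s\}\times\{t-1,t\}$. So $\|\Psi'_z\|^2$ and $S^2\|\Psi_z\|^2$ differ by at most $2mS\sum_{s,t}\omega(s,t)^2\le32mS\|w\|^2$. ∎

### 5.1 Proof of Theorem 3.1: Hardness of fusion

**Proposition 5.2** (Striped layouts). *Given a generic striped layout, with its size written in unary, and an integer $\theta$, it is NP-hard to decide whether its value is at least $\theta$.*

*Proof.* We reduce from unweighted maximum cut [7]. Let $\Gamma$ have vertex set $[N]$ and $T$ edges. The horizontal pieces are:

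- for each vertex $v$, $T$ bow ties with columns $4v,\,4v+2,\,4v+3$;
- for each edge $uv$ with $u<v$, a box with columns $4u+2,\,4v+1$.

Each of them receives its own set of consecutive rows. For each vertex $v$, add two vertical boxes with columns $4v,4v+1$ and $4v+2,4v+3$, extending from the lowest row to the highest. Call their signs $z_v$ and $z'_v$.

Vertical pieces have disjoint supports, and so do horizontal pieces. Optimizing the horizontal signs therefore gives
$$\mathrm{val}=\sum_g\|\psi_g\|^2+2\max_{z,z'}\Big(T\sum_v|z'_v-z_v|+\sum_{uv}\Big|z'_u+\sum_{u<k<v}(z_k+z'_k)+z_v\Big|\Big).$$
If $z'_v=z_v$, flipping $z'_v$ gains $2T$ in the first term of the bracket and loses at most $2T$ in the second. So we may assume $z'=-z$. The term of the edge $uv$ becomes $|z_v-z_u|$, and
$$\mathrm{val}=\sum_g\|\psi_g\|^2+4TN+4\,\mathrm{mc}(\Gamma).$$
Apply Lemma 5.1 with $S=32m\|w\|^2+1$, which is polynomial in $N$. The error is less than $S^2$, while one more cut edge is worth $4S^2$. ∎

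**Proposition 5.3** (From layouts to time series). *Let $\alpha\in(0,1)$, let $\mathcal L$ be generic of size $L$, and let $n\ge10L$. In time polynomial in $n$ one can compute $a,b\in\mathbb Q^n$ and $E_0$ such that*
$$d_\alpha(a,b)=E_0-\frac{2\alpha}{n^4}\mathrm{val}(\mathcal L)\le1,\qquad 0\le a_i,b_j\le60\sqrt{\frac{\alpha}{1-\alpha}}\;\frac{L^3}{n}.$$

*Proof.* **Construction.** Pair the unused columns of $[L]$ arbitrarily with the unused rows of $[L]$. Each piece and each such pair is a *class*; number the classes by distinct integers in $[L]$. The indices larger than $L$ form class $0$. Let $c(i)$ be the class of column $i$ and $c'(j)$ that of row $j$. Extend $\tau_z$ to a permutation $\sigma_z$ using these pairs and the identity beyond $L$. Let $\beta_g=4\langle\bar h,\psi_g\rangle$ be the coefficients in (6) for $\sigma_z$. Then $|\beta_g|\le4nL^2$.

Put $\Lambda=2n^3(1-\alpha)/\alpha$. By (3),
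$$\Phi(\sigma):=\frac{2n^4}{\alpha}E_\alpha(\sigma)=\Lambda\sum_i(a_i-b_{\sigma(i)})^2+\|h_{\mathrm{id}}\|^2-\|h_\sigma\|^2 .$$
Choose $u\in2^{\mathbb Z}$ such that $K=2\Lambda u^2$ lies in $[100nL^2,400nL^2]$, and set
$$a_i=u\,(5Lc(i)+A_i),\qquad b_j=u\,(5Lc'(j)+B_j).$$
Here $A$ and $B$ vanish outside the pieces. On the columns and rows of a piece $g$ they are
$$\begin{aligned}&\text{box:}&A&=(0,1),&B&=(\beta_g/K,\,-\beta_g/K),\\&\text{bow tie:}&A&=(0,1,0),&B&=(-\beta_g/K,\,-1,\,\beta_g/K).\end{aligned}$$
All values of $a$ and $b$ lie in $[0,6L^2u]$, and $u^2\le100\frac{\alpha}{1-\alpha}L^2/n^2$. This gives the stated bounds on the values.

**Optimal permutations respect the classes.** Suppose that $\sigma$ preserves $[L]$. By (4), on the cells with $s,t<L$ the function $h_\sigma$ depends only on $\sigma|_{[L]}$, and it is at least $n-2L>0$ there. On the cells with $s,t>L$ it depends only on the rest of $\sigma$. On all other cells it equals $h_{\mathrm{id}}$. In particular,
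$$\Phi(\sigma_z)\le\tfrac K2\cdot4L+4nL^3\le3KL,$$
and so $d_\alpha(a,b)\le600L^3/n^3\le1$. A permutation that matches two different classes has $\Phi\ge\frac K2(5L-2)^2>3KL$, since $J\ge0$. It is therefore not optimal.

For permutations that respect the classes,
$$\Phi(\sigma)=\text{const}-K\sum_iA_iB_{\sigma(i)}-\|h_\sigma\|^2 .$$
We may take an optimal $\sigma$ to be the identity beyond $L$. To see this, apply $J\ge0$ to the permutation equal to the identity on $[L]$ and to $\sigma$ elsewhere. It shows that the identity maximizes the integral of $h^2$ over the cells with $s,t>L$.

**Bow ties use only the patterns $213$ and $132$.** Replacing $123$ or $321$ by $213$ raises $K\sum_iA_iB_{\sigma(i)}$ by at least $K-4nL^2$. It changes $h$ by at most $4$ on an area of at most $L^2$, so it changes $\|h\|^2$ by at most $8nL^2$. This is a strict improvement. Uncrossing the points in the two outer columns turns $312$ into $213$ and $231$ into $132$. This leaves the feature cost unchanged and raises $\|h\|^2$, because $h>0$ there.

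Hence some $\sigma_z$ is optimal. By construction $K\sum_iA_iB_{\sigma_z(i)}=-\sum_g\beta_gz_g$. So (6) gives $\Phi(\sigma_z)=\text{const}-4\|\Psi_z\|^2$, and the constant can be computed from any one $z$. ∎

Theorem 3.1 follows from the two propositions, with $n$ a sufficiently large multiple of $L^3$ depending on $\alpha$. ∎

### 5.2 Proof of Theorem 3.2 (1): Hardness over eight letters

We can no longer give each piece its own value. Instead, we use the structure cost to exert forces that separate the pieces and cancel the linear term. Fix a generic striped layout $\mathcal L$ of size $L$.

Call a bijection $\tau$ from its columns to its rows *admissible* if it sends columns of vertical pieces to rows of vertical pieces, and middle columns of bow ties to outer rows of bow ties. It need not respect the individual pieces.

**Lemma 5.4** (Forces). *In polynomial time one can compute a number $\Theta_0$, a function $P$ on the columns and a function $Q$ on the rows, with $|P|,|Q|\le7L^7$, such that the maximum over admissible $\tau$ of*
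$$\Theta(\tau)=G(\tau)+2\sum_x\big(P(x)\,\tau(x)+x\,Q(\tau(x))\big)$$
*equals $\Theta_0+\mathrm{val}(\mathcal L)$.*

*Proof.* We always have $0\le G(\tau)\le L^4$. By (1) and (6), with $\lambda=L$,
$$G(\tau_z)=\text{const}+\sum_g\beta_gz_g+\|\Psi_z\|^2,\qquad\beta_g=\langle\bar h,\psi_g\rangle,\quad|\beta_g|\le L^3.$$
Let $K=2L^4$. On the columns of a box and of a bow tie, respectively, define $P_1$ by
$$\Big(0,\ \frac{-\beta_g}{y_2-y_1}\Big),\qquad\Big(-\frac{K+\beta_g/2}{y_2-y_1},\ 0,\ \frac{K-\beta_g/2}{y_3-y_2}\Big).$$
Then $|P_1|\le3L^4$, and $2\sum_xP_1(x)\tau_z(x)=\text{const}-\sum_g\beta_gz_g$.

Number the horizontal pieces from bottom to top and the vertical pieces from left to right. Let $P_0$ give each column of a horizontal piece the number of that piece. Let $Q_0$ give each row of a vertical piece the number of that piece. Both vanish elsewhere. Set
$$P=P_1+4L^6P_0,\qquad Q=4L^6Q_0 .$$

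Let $\tau$ be admissible. By the rearrangement inequality, the integer $\sum_xP_0(x)\tau(x)$ is maximal exactly when every horizontal piece is matched to itself. Likewise, $\sum_xxQ_0(\tau(x))$ is maximal exactly when every vertical piece is matched to itself. Failing either condition costs at least $8L^6$ in $\Theta$, whereas the remaining terms vary by at most $L^4+6L^6$. So a maximizer respects all pieces.

On a bow tie, admissibility now excludes $123$ and $321$. Uncrossing the outer columns of $312$ or $231$ raises $2\sum_xP_1(x)\tau(x)$ by at least $2K-|\beta_g|>L^4$, so these patterns are excluded too. A maximizer is therefore some $\tau_z$, and $\Theta(\tau_z)=\Theta_0+\|\Psi_z\|^2$. ∎

**Writing the forces as words.** Let $D=CL^9$, where $C$ is a large even absolute constant. Let $m\le L$ be the number of columns of $\mathcal L$. We build a word $X$ in which the $j$-th smallest column $x$ occupies the *active* position $\hat x=Dx+j$. The word runs from the first active position to the last.

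The gap between two consecutive active positions has even length $2d\ge D$. Fill it with $d$ signs $\epsilon_k=1$ and $d$ signs $\epsilon_k=-1$. Put
$$\hat P(i)=\sum_k\epsilon_k|i-k|,$$
where the sum runs over all gaps. The signs of a gap sum to zero, so its contribution to $\hat P$ is constant on each side of it. Across the gap, this contribution jumps by $-2\sum_{k\in\text{gap}}\epsilon_kk$. Exchanging adjacent signs moves the jump from $-2d^2$ to $2d^2$ in steps of $4$. Since $D^2/2\ge14DL^7+2$, we can fill the gaps from left to right so that
$$|\hat P(\hat x)-DP(x)-\text{const}|\le2\quad\text{for every column }x. \tag{7}$$
Build a word $Y$ and a function $\hat Q$ from the rows and $Q$ in the same way.

Write $\mathtt 0,\dots,\mathtt 7$ for the values $0,\frac17,\dots,1$, and assign letters as follows.

| word | sign $+1$ | sign $-1$ | active, vertical piece | active, horizontal piece |
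|---|---|---|---|---|
| $X$ | $\mathtt 0$ | $\mathtt 4$ | $\mathtt 5$ | $\mathtt 7$ for the middle column of a bow tie, otherwise $\mathtt 6$ |
| $Y$ | $\mathtt 3$ | $\mathtt 2$ | $\mathtt 5$ | $\mathtt 7$ for an outer row of a bow tie, otherwise $\mathtt 6$ |

Suppose that $X$ contains $r$ signs of each kind and $Y$ contains $r'$. Put $M=2r+2r'+m$. With exponents denoting repetition, define
$$a=\mathtt 3^{r'}\,\mathtt 0^{3M}\,X\,\mathtt 0^{M}\,\mathtt 1^{4M}\,\mathtt 2^{4M+r'},\qquad b=\mathtt 0^{4M+r}\,\mathtt 1^{4M}\,\mathtt 2^{M}\,Y\,\mathtt 2^{3M}\,\mathtt 4^{r}.$$
Both words have length $n=13M$, which is polynomial in $L$. Let $\sigma$ be an optimal permutation.

**The letters are matched monotonically.** Suppose $a_i<a_k$ and $b_{\sigma(i)}>b_{\sigma(k)}$. Exchanging the two images lowers $H$ by at least $2/(49n)$. By (3) and (5), it changes $J$ by at most $4/n$. For $\alpha\le1/100$ this contradicts optimality.

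Each of the letters $\mathtt 0,\dots,\mathtt 5$ occurs equally often in $a$ and $b$, and $\mathtt 7$ occurs at least as often in $b$ as in $a$. So $\sigma$ preserves each of $\mathtt 0,\dots,\mathtt 5$ and sends $\mathtt 7$ to $\mathtt 7$. On the active positions, this says exactly that $\sigma$ induces an admissible $\tau$. All permutations with these properties have the same $H$. By (3), $\sigma$ maximizes $G$ among them.

**The other positions are matched explicitly.** Consider the rectangle spanned by two points that carry the same letter.

If this letter is one of $\mathtt 0,\mathtt 1,\mathtt 2$, all points carrying the other two lie south-west or north-east of the rectangle. So $h_\sigma\ge8M-5M>0$ on it. By (5), $\sigma$ is increasing on each of these three letters.

If the letter is $\mathtt 3$, the cells of the rectangle have $s\le M$ and $t\ge9M$. If it is $\mathtt 4$, they have $s\le4M$ and $t\ge12M$. In both cases (4) gives $h_\sigma\le13M-16M<0$. So $\sigma$ is decreasing on each of these two letters.

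Thus $\sigma$ is known outside the active positions, and any admissible $\tau$ can be used on them.

**The active points feel the prescribed forces.** Let $(i,j)$ be an active point. We compute the sum of $|i-k|\,|j-\sigma(k)|$ over the non-active $k$, discarding terms that depend on only one of $i$ and $j$. Once summed over the active points, such terms do not depend on $\tau$.

- If $k$ lies outside $X$ and $\sigma(k)$ outside $Y$, the contribution is $\pm ij$. The sign is $+$ for $3M$ letters $\mathtt 0$ and $3M$ letters $\mathtt 2$. It is $-$ for $M$ letters $\mathtt 0$, $4M$ letters $\mathtt 1$ and $M$ letters $\mathtt 2$. These contributions cancel.
- If $k$ lies in $X$, then $\sigma(k)$ is before $Y$ for the letter $\mathtt 0$ and after $Y$ for the letter $\mathtt 4$. The contribution is $\epsilon_k|i-k|\,j$.
- If $\sigma(k)$ lies in $Y$, then $k$ is before $X$ for the letter $\mathtt 3$ and after $X$ for the letter $\mathtt 2$. The contribution is $i\,|j-\sigma(k)|$ times the sign at position $\sigma(k)$.

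In the coordinates of the words $X$ and $Y$, the total is $\hat P(\hat x)\hat y+\hat x\hat Q(\hat y)$. The change of origin and the constant in (7) produce only discarded terms. Since $\hat x=Dx+O(L)$ and $\hat y=Dy+O(L)$, we obtain
$$G(\sigma)=G_0+D^2\,\Theta(\tau)+O(DL^9).$$
Here $G_0$ is computable and independent of $\tau$, and the implied constant is absolute. For $C$ large, the error is less than $D^2/2$. By Lemma 5.4, for an integer $\theta$,
$$\mathrm{val}(\mathcal L)\ge\theta\iff G(\sigma)\ge G_0+D^2\big(\Theta_0+\theta-\tfrac12\big).$$
By (3), the right-hand side is an explicit upper bound on $d_\alpha(a,b)$. Proposition 5.2 concludes the proof. ∎

### 5.3 Proof of Theorem 3.2 (2): Tractability for large $\alpha$

**Proposition 5.5** (Monotonicity on level sets). *There is $\alpha_1<1$ such that the following holds for all $\alpha\ge\alpha_1$, all $n$ and all $a,b\in[0,1]^n$. Every optimal permutation is either increasing on every level set of $a$, or decreasing on every level set of $a$.*

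*Proof.* Let $\rho<1/100$ be a small absolute constant, fixed below. Assume $\eta:=(1-\alpha)/\alpha\le\rho^3/17$ and $n\ge2$, and let $\sigma$ be optimal. Comparison with the identity gives $J(\sigma)\le\eta$.

**Step 1: most points are near a diagonal.** For $i$ uniform in $[n]$, let
$$U=\frac{\sigma(i)-i}{n},\qquad V=\frac{\sigma(i)+i-n-1}{n}.$$
These variables are centred, and $\mathbb EU^2+\mathbb EV^2=(1-n^{-2})/3\ge1/4$. Let primes denote an independent copy, and put $u=(i-i')/n$ and $v=(\sigma(i)-\sigma(i'))/n$. Then
$$|(U-U')(V-V')|=|v^2-u^2|\le2\,\big||u|-|v|\big|.$$
Therefore
$$4J(\sigma)\ge\mathbb E(U-U')^2(V-V')^2=2\,\mathbb E[U^2V^2]+2\,\mathbb EU^2\,\mathbb EV^2+4(\mathbb E[UV])^2 .$$
It follows that $\min(\mathbb EU^2,\mathbb EV^2)\le16\eta<\rho^3$. After reversing $b$ if necessary, $\mathbb EU^2<\rho^3$.

Call $i$ *near* if $|\sigma(i)-i|\le\rho n$. Fewer than $\rho n$ indices are not near. If $\rho n<1$, this forces $\sigma=\mathrm{id}$, so assume $\rho n\ge1$. At most $|s-t|+2\rho n$ near indices contribute $-1$ to the cell $(s,t)$. Hence
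$$h_\sigma(s,t)\ge n-2|s-t|-6\rho n. \tag{8}$$

**Step 2: $|\sigma(i)-i|\le n/4$ for all $i$.** Suppose not. After reversing both series if necessary, $\sigma(i)-i=\delta n$ with $1/4<\delta<1$. Choose near indices $k$ and $l$ within $\rho n$ of $i+\delta n/2$ and $i+\delta n/4$, respectively. Then $i<l<k$ and $\sigma(l)<\sigma(k)<\sigma(i)$.

Uncross the columns $i,k$, and then the columns $i,l$. This adds $4$ to $h_\sigma$ on the two disjoint rectangles
$$[i,k)\times[\sigma(k),\sigma(i))\qquad\text{and}\qquad[i,l)\times[\sigma(l),\sigma(k)).$$
Up to errors $O(\rho n)$ in their coordinates, these are squares of sides $\delta n/2$ and $\delta n/4$ whose south-east corners lie on the diagonal. By (8), $\|h_\sigma\|^2$ increases by at least
$$8n^3\Big(\frac{\delta^2}{4}(1-\delta)+\frac{\delta^2}{16}\Big(1-\frac\delta2\Big)-O(\rho)\Big)\ge8n^3\Big(\frac1{512}-O(\rho)\Big).$$
So $J$ decreases by at least $(1/128-O(\rho))/n$, while $H$ increases by at most $3/n$. For $\rho$ small enough, this contradicts optimality.

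**Step 3: conclusion.** Suppose $i<k$, $a_i=a_k$ and $\sigma(i)>\sigma(k)$. By Step 2, the cells of $[i,k)\times[\sigma(k),\sigma(i))$ satisfy $|s-t|\le n/4$. By (8), $h_\sigma>0$ on them. Uncrossing lowers $J$ and leaves $H$ unchanged, a contradiction. ∎

We now use a dynamic program in the style of Held and Karp [8]. Encode $\sigma$ by the chain of sets $S_t=\sigma^{-1}([t])$, for $0\le t\le n$. By (4), row $t$ of $h_\sigma$ depends only on $S_t$. The feature cost of row $t$ depends only on $t$ and $S_t\setminus S_{t-1}$. So, up to a constant, $E_\alpha(\sigma)$ is the cost of a path from $\emptyset$ to $[n]$ in the acyclic graph of subsets. Each subset takes $O(n)$ operations to process, which gives the general bound $O(n2^n)$.

The permutation $\sigma$ is increasing on the level sets of $a$ exactly when each $S_t$ is a union of initial segments of these level sets. There are at most $(n+1)^k$ such unions. By Proposition 5.5, it suffices to run the program on them, once for $b$ and once for its reversal. ∎

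### 5.4 Proof of Theorem 3.3: Approximation scheme

We view couplings as probability measures on $[0,1]^2$. By (2), for every $f\in L^2$ the functional
$$E^f(\pi)=E_\alpha(\pi)+\frac\alpha2\|h_\pi-f\|^2$$
is affine in $\pi$. Minimizing it is a linear transport problem. Let $\pi^*$ minimize $E_\alpha$. If $\|h_{\pi^*}-f\|^2\le\varepsilon$, then any minimizer $\pi$ of $E^f$ satisfies
$$E_\alpha(\pi)\le E^f(\pi)\le E^f(\pi^*)\le E_\alpha(\pi^*)+\varepsilon .$$
It is therefore enough to try every $f$ in a $\sqrt\varepsilon$-net of the height functions and keep the best coupling. The size we need is the metric entropy of bivariate distribution functions, found by Blei, Gao and Li [3]. Since we must enumerate the net, we construct one.

Use the Haar system with values $\pm1$. Level $0$ is the constant function, and level $k\ge1$ consists of the $2^{k-1}$ Haar functions with support of length $2^{1-k}$. If $\varphi$ has support $I$, then
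$$\int_0^1\xi_s(x)\varphi(s)\,ds=|I|\,T_\varphi(x),\qquad|T_\varphi|\le1.$$
For $k\ge1$, the function $T_\varphi$ vanishes outside the interior of $I$. So we have the orthogonal expansion
$$h_\pi=\sum_{\varphi,\varphi'}m_{\varphi\varphi'}\,\varphi\otimes\varphi',\qquad m_{\varphi\varphi'}=\int T_\varphi(x)T_{\varphi'}(y)\,d\pi .$$
Fix a pair of levels with sum $j$. It has at most $2^j$ coefficients, their absolute values sum to at most $1$, and $\|\varphi\otimes\varphi'\|^2\le2^{2-j}$.

Let $j_0\ge1$. For $j\le3j_0$, round the coefficients toward zero to multiples of $1/K_j$, where $K_j=\lfloor2^{(3j_0-j)/2}\rfloor$. For $j>3j_0$, replace them by zero. In both cases each error is at most $e_j=2\cdot2^{(j-3j_0)/2}$, and the absolute errors sum to at most $1$. The squared error of this pair of levels is thus at most
$$2^{2-j}\min(e_j,\,2^je_j^2)=O\big(4^{-j_0}2^{-|j-j_0|/2}\big).$$
For $j\le3j_0$, the number of possible rounded vectors is at most $\binom{2^{j+1}+K_j}{K_j}$. Applying $\binom{A+B}{B}\le(e(A+B)/B)^B$, with $B$ the smaller of $2^{j+1}$ and $K_j$, bounds its logarithm by
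$$O\big(2^{j_0}\,2^{-|j-j_0|/2}\,(1+|j-j_0|)\big).$$

There are $j+1$ pairs of levels with sum $j$. Summing over $j$, we get a net with squared radius $O(j_04^{-j_0})$ and cardinality $\exp(O(j_02^{j_0}))$. A choice with $2^{j_0}=O(\sqrt{\log(1/\varepsilon)/\varepsilon})$ makes the squared radius at most $\varepsilon$. The elements of the net are explicit rational step functions with $\mathrm{poly}(1/\varepsilon)$ steps.

The argument used only (2) and the linearity of $H$, so it covers the general case in the statement. ∎

### 5.5 Proof of Theorem 3.4: Optimality of the exponent

We use the following standard consequence of ETH.

**Fact 5.6.** *Under ETH there are constants $\Delta$, $c_0$ and $\gamma>0$ such that no algorithm running in time $\exp(O(N/\log^{c_0}N))$ approximates $\mathrm{mc}(\Gamma)$ within $\gamma N$ on all graphs with $N$ vertices and maximum degree at most $\Delta$.*

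It combines three published results. By the sparsification lemma [10], ETH excludes time $2^{o(m)}$ for 3-SAT with $m$ clauses. The short PCP theorem [2, 5] turns such a formula into an instance of MAX-3-SAT with a constant gap and $m\log^{O(1)}m$ clauses. The linear-size reductions of [15] carry this gap to maximum cut in bounded degree.

The layout of Proposition 5.2 is too wasteful for our purpose. We need a layout of size nearly $N$ in which each cut edge is worth an area of at least $N$. We connect distant pieces by chains of rectangles that have equal areas and all aspect ratios. Such families go back to Roth's work on discrepancy [16], and placing them at random is in the spirit of the randomized routing of Valiant and Brebner [20].

In the rest of the proof, implied constants may depend on $\Delta$, $\gamma$ and $\alpha$, and $N$ is large.

**Construction.** Let $\Gamma=(\mathcal V,\mathcal E)$ be as in Fact 5.6, with its edges oriented arbitrarily. Let $W=2^\ell$ be the least power of two exceeding $CN\log^2N$, for a constant $C$ chosen below. The *fan* at a point $p$ consists of the $\ell+1$ boxes
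$$R_k(p)=p+[0,2^k)\times[0,2^{\ell-k}),\qquad0\le k\le\ell .$$
Take injections $x:\mathcal V\cup\mathcal E\to\{0,\dots,W/2-1\}$ and $y:\mathcal V\to\{0,\dots,W/2-1\}$. Each box of the layout is assigned to the *cluster* of one vertex.

- For each vertex $v$, take the *post* $[x_v,x_v+1)\times[x_v-4W,x_v+2W)$, and the fans at $(x_v,y_v)$ and $(x_v,y_v-3W)$. All these boxes belong to the cluster of $v$.
- For each edge $e=(u,v)$, take the bow tie with columns $x_e-1,\,x_e,\,x_e+1$ and rows $x_e-4W,\,x_e-W,\,x_e+2W$. Take also the fan at $(x_e,y_v)$, in the cluster of $v$, and the fan at $(x_e-1,y_u-3W)$, in the cluster of $u$.

Repeat every box $T=4\Delta$ times. The resulting layout $\mathcal L$ has $O(N\ell)$ pieces, each of area at most $6W$.

Call an ordered pair of pieces *intended* if it consists of one piece taken twice, of two boxes in the same cluster, or of the bow tie of an edge and a box in one of the two fans of that edge. Let $I(z)$ be the contribution of the intended pairs to $\|\Psi_z\|^2$. Let $\mathcal N$ be the sum of $\langle|\psi_g|,|\psi_{g'}|\rangle$ over the other pairs. Then
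$$\big|\,\|\Psi_z\|^2-I(z)\,\big|\le\mathcal N .$$

**The intended overlaps compute the maximum cut.** The quantity $\|\Psi_z\|^2$ is convex in the sum of the signs of the $T$ copies of a box. To compute the value, we may therefore restrict to vectors $z$ in which these copies share one sign. We maximize $I$ over such $z$.

Link two boxes of a cluster if they overlap in area at least $W/2$. Each cluster is connected by links. Indeed, consecutive boxes of a fan are linked. So are the boxes $R_\ell$ of two fans at the same height. Finally, the post of $v$ contains the box $R_0$ of a fan at each of the two heights $y_v$ and $y_v-3W$.

The bow tie of $e$ has inner product $\sum_k2^{\ell-k}=2W-1$ with the sum of the boxes of its upper fan, and $-(2W-1)$ with that of its lower fan.

Suppose the signs in a cluster are not all equal. Then two linked boxes have opposite signs. Setting all signs of the cluster to $+1$ gains at least $2T^2W$ from the pairs inside the cluster. It loses at most $4\Delta T(2W-1)<2T^2W$ from the bow ties. So at a maximum of $I$, each cluster has a single sign $z_v$, and
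$$I(z)=I_0+2T(2W-1)\sum_{e=(u,v)}z_e(z_v-z_u),$$
where $I_0$ is computable and independent of the signs. Consequently,
$$\big|\mathrm{val}(\mathcal L)-I_0-4T(2W-1)\,\mathrm{mc}(\Gamma)\big|\le\mathcal N. \tag{9}$$

**The other overlaps can be made small.** Consider a pair that is not intended. If its two pieces lie in the two fans of one edge, they are disjoint. Otherwise, they depend on disjoint sets of the variables $x_f$ and $y_v$.

If these variables were independent and uniform, any piece would cover any given cell with probability at most $4/W$. The expected overlap of the pair would then be at most $24$. Now take $x$ and $y$ to be independent uniformly random injections. The pair involves at most two values of each, so its expected overlap increases by a factor of at most $4$. Hence
$$\mathbb E\,\mathcal N=O(N^2\ell^2).$$
For large $N$ we have $\ell\le2\log_2N$, so a large enough $C$ gives $\mathbb E\,\mathcal N\le\gamma NW$. Each term of $\mathcal N$ involves at most four variables, so its conditional expectations can be computed in polynomial time. Fixing the variables one at a time, we find deterministically injections with
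$$\mathcal N\le\gamma NW. \tag{10}$$

**Passing to time series.** Every coordinate of a piece has the form $x_f+c$ or $y_v+c$, for one of $O(\ell)$ offsets $c$. Every variable occurs in $O(\ell)$ pieces. Since $x$ and $y$ are injective, each column and each row belongs to $m=O(\ell^2)$ pieces. There are $O(N\ell^2)$ intended pairs, so (10) gives $\|w\|^2=O(NW\ell^2)$.

Translate $\mathcal L$ to positive coordinates, and apply Lemma 5.1 with $S=C'\ell^4$ for a large integer constant $C'$. By (9) and (10), we get a generic layout $\mathcal L'$ of size $L=8WS$ with
$$\big|S^{-2}\,\mathrm{val}(\mathcal L')-I_0-4T(2W-1)\,\mathrm{mc}(\Gamma)\big|\le2\gamma NW .$$
Apply Proposition 5.3 with $n=10L=\Theta(N\log^6N)$. It gives two series with $d_\alpha(a,b)\le1$. Set
$$\varepsilon=\frac{2\alpha\gamma S^2NW}{n^4}=\Theta\big(N^{-2}\log^{-14}N\big).$$
An approximation of $d_\alpha(a,b)$ within $\varepsilon$ determines $S^{-2}\mathrm{val}(\mathcal L')$ within $\gamma NW$. Since $4T(2W-1)\ge3W$, it determines $\mathrm{mc}(\Gamma)$ within $\gamma N$.

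The whole construction takes polynomial time, and $\varepsilon^{-1/2}=\Theta(N\log^7N)$. An algorithm as in Theorem 3.4 with $c=c_0+7$ would thus contradict Fact 5.6. Since $n=\Theta(N\log^6N)$, the same instances give the lower bound for exact computation stated in Section 3.3. ∎

## 6. Conclusion

For time series, the difficulty of $FGW$ comes entirely from the interaction of features and structure. The distance is NP-hard for every intermediate trade-off. Over eight letters it is hard near the Wasserstein end and polynomial near the Gromov-Wasserstein end. Under ETH, the best possible dependence of the running time on the accuracy is $\exp(\varepsilon^{-1/2+o(1)})$.

Some cases remain open. We do not know whether two letters suffice for hardness. Our $\alpha_1$ is very close to $1$, and we have not located the change of complexity between $1/100$ and $\alpha_1$. Finally, the series in Theorem 3.4 are at distance at most $1$ but have amplitude growing with $n$, so the optimal exponent could be smaller for uniformly bounded series at a fixed $\alpha$.

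## References

[1] R. Beinert, C. Heiss, G. Steidl. On assignment problems related to Gromov-Wasserstein distances on the real line. arXiv:2205.09006.

[2] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.* 38, 2008.

[3] R. Blei, F. Gao, W. V. Li. Metric entropy of high dimensional distributions. *Proc. Amer. Math. Soc.* 135, 2007.

[4] J. Breitung, T. Gervens, J. Pörzgen. Graph distortion distances, Gromov-Hausdorff and the hardness of Gromov-Wasserstein. arXiv:2610.16926.

[5] I. Dinur. The PCP theorem by gap amplification. *J. ACM* 54, 2007.

[6] Fast gradient computation for Gromov-Wasserstein distance. arXiv:2404.08970.

[7] M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 1976.

[8] M. Held, R. M. Karp. A dynamic programming approach to sequencing problems. *J. SIAM* 10, 1962.

[9] G. Houry, J. Feydy, F.-X. Vialard. Gromov-Wasserstein at scale, beyond squared norms. Preprint, 2026.

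[10] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 2001.

[11] N. Kravtsova. Note on computational complexity of the Gromov-Wasserstein distance. arXiv:2408.06525.

[12] R. Lyons. Distance covariance in metric spaces. *Ann. Probab.* 41, 2013.

[13] H. Maron, Y. Lipman. (Probably) concave graph matching. *NeurIPS*, 2018.

[14] F. Mémoli. Gromov-Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11, 2011.

[15] C. H. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.* 43, 1991.

[16] K. F. Roth. On irregularities of distribution. *Mathematika* 1, 1954.

[17] M. Ryner, J. Kronqvist, J. Karlsson. Globally solving the Gromov-Wasserstein problem for point clouds in low dimensional Euclidean spaces. *NeurIPS*, 2023.

[18] T. Séjourné, F.-X. Vialard, G. Peyré. The unbalanced Gromov Wasserstein distance: conic formulation and relaxation. *NeurIPS*, 2021.

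[19] Y. S. Soh. A note on the NP-hardness on quadratic optimization over doubly stochastic matrices and the Gromov-Wasserstein problem. arXiv:2611.00479.

[20] L. G. Valiant, G. J. Brebner. Universal schemes for parallel communication. *STOC*, 1981.

[21] T. Vayer. On sparsity, extremal structure, and monotonicity properties of Wasserstein and Gromov-Wasserstein optimal transport plans. arXiv:2602.16265.

[22] T. Vayer, L. Chapel, R. Flamary, R. Tavenard, N. Courty. Fused Gromov-Wasserstein distance for structured objects: theoretical foundations and mathematical properties. arXiv:1811.02834.

[23] Z. Zhang, Z. Goldfeld, Y. Mroueh, B. K. Sriperumbudur. Gromov-Wasserstein distances: entropic regularization, duality and sample complexity. *Ann. Statist.* 52, 2024.
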